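# Running-Time Exponents of Metropolis–Hastings Data Augmentation Annealing for Jump Markov Linear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Doucet, Logothetis, and Krishnamurthy estimate the maximum *a posteriori* (MAP) mode sequence of a jump Markov linear system by an annealing algorithm whose candidates are complete data augmentation sweeps. They prove convergence for a fixed data length $T$. We study the number of iterations needed as $T$ grows. We assume nonsingular noise, positive transition probabilities, uniform detectability, data with bounded empirical fourth moments, and a start obtained by burn-in.**

**First, no way of selecting among $e^{o(T)}$ such sweeps improves the log-posterior of a single posterior draw by more than $o(T)$. Second, for targets at least $\varepsilon T$ below the maximal log-posterior, we give an explicit lower bound on the running time of every schedule with temperatures at most one, even an adaptive one. Third, for such schedules that cool polynomially or faster, we determine the running time up to a factor $e^{o(T)}$. It does not depend on the schedule.**

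**The two exponents coincide under a monotonicity condition, which holds for all memoryless two-mode models. No schedule in this class then has a better exponent than zero temperature. A three-mode example, in which reheating is exponentially faster, shows that the condition cannot be omitted.**

## I. Introduction

Consider the jump Markov linear system

$$x_t=A(r_t)x_{t-1}+B(r_t)v_t+F(r_t)u_t,\tag{1}$$

$$y_t=C(r_t)x_t+D(r_t)w_t+G(r_t)u_t,\tag{2}$$

for $t=1,\dots,T$. The mode $r_t$ is a hidden Markov chain on $S=\{1,\dots,s\}$, the input $u_t$ is known, and $v_t,w_t$ are independent standard Gaussian white noises. We write $\boldsymbol r,\boldsymbol x,\boldsymbol y$ for the complete sequences and $f(\cdot|\cdot)$ for conditional distributions.

Algorithm III of Doucet, Logothetis, and Krishnamurthy [1] maximizes $f(\boldsymbol r|\boldsymbol y)$. It draws a candidate by one untempered data augmentation (DA) sweep, at cost $O(T)$, and accepts or rejects the whole candidate by an annealed Metropolis–Hastings test. Theorem 5.1 of [1] gives convergence under logarithmic cooling, while the simulations there use exponential and polynomial cooling. This paper asks how much a better schedule or a better analysis could achieve on long records.

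Classical annealing theory [2] keeps the state space fixed. Lower bounds for growing spaces, such as [3] and [4], concern local moves and constructed instances. Here every sequence can be proposed in one step, and the obstacle is rejection. Brown and Jones [5] derive lower bounds from the rejection probability at a given starting point of a homogeneous chain. To obtain a running time, one must also identify the states that the algorithm visits.

The closest running-time results concern the $(1+1)$ evolutionary algorithm, which is the zero-temperature rule with independent bit flips. Witt's bounds for linear objectives [6] are tight for flip probabilities of order $1/T$. He also proves optimality of that algorithm among mutation-based ones for the objective that counts ones. Intermediate targets are studied in [7]. We know of no earlier exact exponent for a Metropolis rule with global, dependent proposals of the present kind.

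The proofs combine several existing ideas. The DA operator is positive [8]. We use this through an entropy inequality that is a form of the nonnegativity of Sinkhorn divergences, due to Feydy *et al.* [9], and that involves the Donsker–Varadhan functional [10]. Our main step turns this inequality into a potential for the accepted moves. The tilted kernels that emerge are of the locally balanced type studied by Zanella [11].

*Main Results:* The paper is organized as follows. All results use the assumptions of Section II, including a warm start.

- Section II gives the model, the algorithm, and two explicit exponents $c^-\le c^+$.
- In Section III, Theorem 3.1 shows that any selection among $e^{o(T)}$ DA sweeps stays within relative entropy $o(T)$ of the posterior.
- In Section IV, Theorem 4.1 shows that every schedule with temperatures at most one needs $e^{c^--o(T)}$ iterations to reach a target at least $\varepsilon T$ below the maximum.
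- In Section V, Theorem 5.1 shows that such schedules take $e^{c^++o(T)}$ iterations if they cool polynomially or faster. Corollary 5.1 gives a condition for $c^-=c^+$.
- Section VI verifies the condition for memoryless two-mode models and gives the three-mode example.

## II. Problem Formulation

### A. Signal Model

Let $p_i$ and $p_{ij}$ be the initial and transition probabilities of the modes. The initial state $x_0\sim\mathcal N(\hat x_0,P_0)$ is independent of the modes and noises.

*Assumption 2.1:* All $p_i,p_{ij}$ are positive. The matrices $P_0$, $B(i)B'(i)$, $D(i)D'(i)$ are positive definite. There are gains $H(i)$ and one norm in which every $(\mathrm{Id}-H(i)C(i))A(i)$ is a strict contraction.

*Assumption 2.2:* The record satisfies $\sum_{t=1}^T(|y_t|^4+|u_t|^4)\le YT$ for a constant $Y$.

*Remark 2.1:* The gains exist if the $A(i)$ have joint spectral radius below one, if each $C(i)$ has full column rank, or if $(A,C)$ is mode-independent and detectable. The record need not come from the model. If it does, with bounded inputs and bounded $\mathbb E|y_t|^4$, then Assumption 2.2 holds with probability $1-O(1/Y)$.

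*Notation:* $\mathrm{KL}$ is relative entropy, and $\nu(V)$ is the mean of $V$ under $\nu$. Limits are taken as $T\to\infty$ with the model, $Y$, and a number $\varepsilon>0$ fixed. Records, targets, initial laws, and schedules may vary with $T$. Every statement holds along every such sequence, and hence uniformly. The letter $\kappa$ denotes positive constants that may change between lines.

Put

$$\pi(\boldsymbol r)=f(\boldsymbol r|\boldsymbol y),\qquad h=\ln\pi,\qquad h^*=\max h,\qquad L=h^*-\min h .$$

A DA sweep draws $\boldsymbol x\sim f(\cdot|\boldsymbol y,\boldsymbol r)$ and then $\boldsymbol r'\sim f(\cdot|\boldsymbol y,\boldsymbol x)$. Its kernel $K$ satisfies

$$Q(\boldsymbol r,\boldsymbol r')\triangleq\pi(\boldsymbol r)K(\boldsymbol r,\boldsymbol r')=\int f(\boldsymbol r|\boldsymbol y,\boldsymbol x)f(\boldsymbol r'|\boldsymbol y,\boldsymbol x)f(\boldsymbol x|\boldsymbol y)\,d\boldsymbol x.\tag{3}$$

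### B. Estimation Objectives

At iteration $k$, Algorithm III draws $\boldsymbol r'\sim K(\boldsymbol r^{(k-1)},\cdot)$ and accepts it with probability

$$\min\left\{1,\exp\left[(1/\tau_k-1)\big(h(\boldsymbol r')-h(\boldsymbol r^{(k-1)})\big)\right]\right\}.\tag{4}$$

Here $\tau_k$ is the temperature. When $\tau_k=0$, the candidate is accepted exactly when it does not decrease $h$. The running time for a target level $\ell$ is

$$N(\ell)=1+\min\{k\ge0:h(\boldsymbol r^{(k)})\ge\ell\}.$$

The start is *warm* if the law $\nu$ of $\boldsymbol r^{(0)}$ satisfies $\mathrm{KL}(\nu\|\pi)=o(T)$. Some restriction is necessary, since one could start at the MAP sequence. Proposition 3.1 shows that any DA burn-in whose length tends to infinity gives a warm start.

For $\theta\ge0$, define a probability law on pairs by

$$Q_\theta(\boldsymbol r,\boldsymbol r')=Q(\boldsymbol r,\boldsymbol r')\,e^{\theta h(\boldsymbol r)+\theta h(\boldsymbol r')-2\psi(\theta)},$$

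where $\psi(\theta)$ is the normalizing constant. Let $\mu_\theta$ be its marginal. Then $Q_\theta=\mu_\theta\otimes K_\theta$, where

$$K_\theta(\boldsymbol r,\boldsymbol r')=K(\boldsymbol r,\boldsymbol r')e^{\theta h(\boldsymbol r')-\Lambda_\theta(\boldsymbol r)},\qquad \Lambda_\theta=\ln Ke^{\theta h}.$$

Set $a_\theta=\theta h-\Lambda_\theta$ and

$$\ell(\theta)=\psi'(\theta)=\mu_\theta(h),\qquad c(\theta)=\mu_\theta(a_\theta),\qquad \varphi(\theta)=\theta\ell(\theta)-\psi(\theta).\tag{5}$$

The function $\psi$ is convex, so $\ell$ and $\varphi$ are nondecreasing. Each level in $[\pi(h),h^*)$ equals $\ell(\theta)$ for exactly one $\theta$. The number $c(\theta)$ is the mean relative entropy of a $K_\theta$-step with respect to a $K$-step. Our two exponents are

$$c^+(\theta)=\max_{0\le\beta\le\theta}c(\beta),\qquad c^-(\theta)=\max_{0\le\theta'\le\theta}\ \min_{0\le\beta\le\theta'}\big[c(\beta)+\varphi(\theta')-\varphi(\beta)\big].\tag{6}$$

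## III. Selection Among Data Augmentation Sweeps

### A. Selection Schemes

A *selection scheme* starts from $\boldsymbol r^{(0)}$. At each of $N$ steps it chooses, by any rule based on the past, a parent among the sequences already generated. It then draws a child from $K(\text{parent},\cdot)$. Finally it outputs one of the generated sequences. This covers Algorithm III at arbitrary temperatures, as well as population methods that use the same sweep.

### B. Limits of Subexponential Selection

*Theorem 3.1:* Suppose Assumptions 2.1 and 2.2 hold, the start is warm, and $\ln N=o(T)$. Then the law $\nu$ of the output of any selection scheme satisfies $\mathrm{KL}(\nu\|\pi)=o(T)$. Moreover, the output's value of $h$, and its Hamming distance to any fixed sequence, differ from their means under $\pi$ by $o(T)$ in probability.

Thus the mode error rate is asymptotically that of one posterior draw. For independent draws, the first assertion is the familiar best-of-$N$ entropy bound [12]. Bounding a population through its ancestral lines is also a known device [13].

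*Proposition 3.1:* Under Assumptions 2.1 and 2.2:

1. From any initial law, $k_T\to\infty$ DA sweeps produce a warm start.
2. If $L\ge\varepsilon T$, then $h^*-\pi(h)\ge\delta T$ for some constant $\delta>0$ and all large $T$.
3. The level $h^*-\varepsilon T$ can be reached deterministically with $O(T)$ evaluations of $h$, up to its additive constant.

By part 2, the MAP level is out of subexponential reach whenever $L$ grows linearly. By part 3, the cost of coming close to it is due to the algorithm rather than to the estimation problem.

These results are proven in Appendices II-D and II-E. They rest on four lemmas, for which we need two definitions.

Let $d_0=1$ and $d_t=1+|y_t|^2+|u_t|^2$. Let $\omega_t$ be the largest average of $d$ over subintervals of $\{0,\dots,T\}$ that contain $t$. Then $\omega_t\ge1$ and $\omega_{t\pm1}\le2\omega_t$. The Hardy–Littlewood maximal inequality gives $\sum\omega_t^2\le\kappa\sum d_t^2=O(T)$.

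A function $V$ on $S^T$ or $(S\times S)^T$ is *regular* if, uniformly in $t$ and $z$:

- changing $z_t$ alone changes $V(z)$ by $O(\omega_t)$;
- $V(z)=V_t^-(z_{\le t})+V_t^+(z_{>t})+O(\omega_t)$ for some functions $V_t^\pm$.

A law is regular if its logarithm is. A regular function has oscillation $O(T)$, so a regular law gives every point mass at least $e^{-O(T)}$.

Next, minimizing over laws $\gamma$ on pairs with both marginals equal to $\nu$, put

$$I_\theta(\nu)=\min_\gamma\mathrm{KL}(\gamma\|\nu\otimes K_\theta),\qquad \Phi_\theta(\nu)=\tfrac12\min_\gamma\mathrm{KL}(\gamma\|Q_\theta).$$

Write $I=I_0$ and $\Phi=\Phi_0$. Expanding the logarithms gives

$$I_\theta(\nu)=I(\nu)-\nu(a_\theta),\tag{7}$$

$$\Phi_\theta(\nu)=\Phi(\nu)-\theta\nu(h)+\psi(\theta)=\tfrac12\big[\mathrm{KL}(\nu\|\mu_\theta)+I_\theta(\nu)\big].\tag{8}$$

Both functionals are nonnegative and vanish at $\mu_\theta$. Hence $I(\mu_\theta)=c(\theta)$ and $\Phi(\mu_\theta)=\varphi(\theta)$.

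*Lemma 3.1:* For bounded $\theta$, the laws $Q_\theta$, $\mu_\theta$, $K_\theta(\boldsymbol r,\cdot)$ and the functions $h$, $a_\theta$ are regular, uniformly in $\boldsymbol r$.

*Proof:* See Appendix I-A.

*Lemma 3.2:* If $P$ and $V$ are regular and $\mathrm{KL}(\nu\|P)=o(T)$, then $\nu(|V-P(V)|)=o(T)$.

*Proof:* See Appendix II-A.

*Lemma 3.3:* If $\gamma$ has marginals $\nu$ and $\nu'$, then

$$\Phi(\nu')-\Phi(\nu)\le\mathrm{KL}(\gamma\|\nu\otimes K)-I(\nu).\tag{9}$$

Also $0\le\Phi(\nu)\le\mathrm{KL}(\nu\|\pi)=O(T)$.

*Proof:* See Appendix II-B.

*Lemma 3.4:* Let $\theta$ be bounded. The conditions $I_\theta(\nu)=o(T)$ and $\Phi_\theta(\nu)=o(T)$ are equivalent, and they imply

$$\nu(h)=\ell(\theta)+o(T),\qquad I(\nu)=c(\theta)+o(T),\qquad\Phi(\nu)=\varphi(\theta)+o(T).$$

*Proof:* See Appendix II-C.

## IV. A Lower Bound for Arbitrary Schedules

### A. Ascent Rules

An *ascent rule* keeps one current state and draws each candidate from $K$ at that state. It accepts every candidate that does not decrease $h$. Its other decisions may depend arbitrarily on the past and on the candidate. By (4), Algorithm III is an ascent rule whenever $0\le\tau_k\le1$, even if the temperatures are adaptive or nonmonotone.

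Let $X_0=\boldsymbol r^{(0)}$, and let $X_1,X_2,\dots$ be the accepted candidates in order.

### B. Running Time

The following theorem is proven in Appendix II-H.

*Theorem 4.1:* Suppose Assumptions 2.1 and 2.2 hold and $\ell(\theta)\le h^*-\varepsilon T$. For every ascent rule with a warm start and every $\xi>0$,

$$\Pr\{\ln N(\ell(\theta))\ge c^-(\theta)-\xi T\}\to1 .$$

The parameter $\theta$ is bounded here, because $\ell(\theta)\ge\psi(\theta)/\theta\ge h^*-\kappa T/\theta$. The proof uses two lemmas. The first estimates the chance of an improvement.

*Lemma 4.1:* There are an integer $\Theta$ and numbers $\eta_T\to0$, with $\eta_T\ge T^{-1/2}$, having the following property. Put

$$a(\boldsymbol r)=\max\{a_\beta(\boldsymbol r):\beta=0,1/T,2/T,\dots,\Theta\}\ge0.$$

For large $T$, every $\boldsymbol r$ with $h(\boldsymbol r)\le h^*-\varepsilon T$ satisfies

$$K\big(\boldsymbol r,\{h\ge h(\boldsymbol r)+1\}\big)\ge e^{-a(\boldsymbol r)-\eta_TT}.$$

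*Proof:* See Appendix II-F.

The second lemma is the main step. Its proof shows that a trajectory must pass near some $\mu_\beta$ shortly before its end. A move from there costs $c(\beta)$, and any further increase of $\Phi$ is an additional cost.

*Lemma 4.2:* In the setting of Theorem 4.1, let $M\ge1$ and $1\le N\le e^{O(T)}$ be integers, and let $\sigma$ be a random index. Let $E$ be an event on which $\sigma\le M$, the state $X_\sigma$ is reached by iteration $N$, and $h(X_j)<\ell(\theta)$ for all $j<\sigma$.

Apart from a set of probability $o(1)$, $E$ can be partitioned into cells with the following property, uniformly over cells. If $\nu$ is the law of $X_\sigma$ given the cell, then $\nu(a)\le I(\nu)$, and there is $\beta\in[0,\theta]$ such that

$$c(\beta)+\Phi(\nu)-\varphi(\beta)\le\ln N+o(T),\tag{10}$$

$$\Phi(\nu)-\varphi(\beta)\le\ln M+o(T),\tag{11}$$

$$\ell(\beta)\le\mathbb E\big[\max_{j\le\sigma}h(X_j)\,\big|\,\text{cell}\big]+o(T).\tag{12}$$

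*Proof:* See Appendix II-G.

## V. The Exact Exponent for Fast Cooling

### A. Fast Schedules

A schedule is *fast* if $0\le\tau_k\le\min\{1,\kappa k^{-\alpha}\}$ for constants $\kappa,\alpha>0$ independent of $T$. This includes zero temperature, polynomial cooling, and the exponential schedules used in [1, Sec. VI].

### B. Running Time

The following theorem is proven in Appendix II-J.

*Theorem 5.1:* Suppose Assumptions 2.1 and 2.2 hold and $\ell(\theta)\le h^*-\varepsilon T$. For Algorithm III with a fast schedule and a warm start,

$$\frac{\ln N(\ell(\theta))-c^+(\theta)}{T}\to0\quad\text{in probability}.$$

The law $\nu$ of the first state with $h\ge\ell(\theta)$ satisfies $\mathrm{KL}(\nu\|\mu_\theta)=o(T)$.

The algorithm therefore follows the laws $\mu_\theta\propto\pi^{1+\theta}\,K(\pi^\theta)$. These differ in general from the powers of $\pi$ that are invariant under (4). One further lemma is needed.

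*Lemma 5.1:* In the setting of Theorem 5.1, there are integers $k_0,M_0=e^{o(T)}$ such that the following holds with probability $1-o(1)$. Counting from iteration $k_0$, the level $\ell(\theta)$ is reached within $M_0$ acceptances, and the decreases of $h$ on the way sum to at most one.

*Proof:* See Appendix II-I.

*Corollary 5.1:* In the same setting, let $g=\varphi-c$. If $g$ is nondecreasing on $[0,\theta]$, then $c^-(\theta)=c^+(\theta)$. Zero temperature is then optimal among all ascent rules, up to a factor $e^{o(T)}$.

*Proof:* The bracket in (6) equals $\varphi(\theta')-g(\beta)$, so its minimum is $c(\theta')$. Apply Theorems 4.1 and 5.1. ∎

To check the condition, differentiate $c(\theta)$, viewed as the mean of $a_\theta(\boldsymbol r)$ under $Q_\theta$. The term $\mu_\theta(\partial_\theta a_\theta)=\mu_\theta(h-K_\theta h)$ vanishes. Since $\varphi'=\theta\,\mathrm{Cov}_{\mu_\theta}(h,h+K_\theta h)$, we obtain

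$$c'(\theta)=\mathrm{Cov}_{\mu_\theta}(a_\theta,\,h+K_\theta h),\qquad g'(\theta)=\mathrm{Cov}_{\mu_\theta}(\Lambda_\theta,\,h+K_\theta h).\tag{13}$$

## VI. Applications and Examples

Call the model *memoryless* if $A(i)=0$ and $p_{ij}=p_j$. Then $\pi$ and $K$ are products over time. The functions $\psi,\ell,c,\varphi$ are sums of one-site terms, each computed from an $s\times s$ matrix.

### A. Two Modes

This case includes independent impulses observed in noise, and binary symbols observed in white interference. These are memoryless versions of the two applications in [1].

*Proposition 6.1:* For a memoryless model with $s=2$, and every record, $c^-=c^+=c$.

*Proof:* Consider one site, labeled so that $h(1)\ge h(2)$. By (3), $Q_\theta$ is positive semidefinite. Its determinant is therefore nonnegative, which gives $K_\theta(1,1)\ge K_\theta(2,1)$, also for $\theta=0$. Hence $\Lambda_\theta$ and $h+K_\theta h$ are at least as large at mode 1 as at mode 2. Also $a_\theta(1)\ge0\ge a_\theta(2)$. Both covariances in (13) are thus nonnegative. Sum over the sites. ∎

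If the MAP sequence $\hat{\boldsymbol r}$ is unique, $c(\theta)$ increases to $-\ln K(\hat{\boldsymbol r},\hat{\boldsymbol r})$ as $\theta\to\infty$.

*Remark 6.1:* The proofs of the theorems use the model only through the form of (3) and the regularity of $Q$ and $h$, for weights $\omega_t\ge1$ with $\sum\omega_t^2=O(T)$. They do not use $h=\ln\pi$. They therefore cover independent bit flips with a fixed probability in $(0,1/2]$, a uniform start, and a linear objective whose squared coefficients sum to $O(T)$. This gives the exact exponent of the $(1+1)$ evolutionary algorithm for targets between the mean and $h^*-\varepsilon T$.

### B. Three Modes: Reheating Can Help

Take the scalar memoryless model with $B=C=D=1$, $G=0$, and

$$p=(\tfrac12,\tfrac13,\tfrac16),\qquad F(i)=\rho z_i,\qquad z=(0,1,-2).$$

Take the record $u_t=1$, $y_t=0$.

*Proposition 6.2:* For small fixed $\rho>0$ there are constants $\theta,\delta>0$ and, for each $T$, a periodic schedule with $\tau_k\in\{0,1\}$ such that $\ln N(\ell(\theta))\le c^+(\theta)-\delta T$ with probability tending to one.

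*Proof:* Given mode $i$ and the record, $x_t\sim\mathcal N(\rho z_i/2,1/2)$. Since $\sum p_iz_i=0$, the one-site quantities satisfy

$$\pi_i=p_i+O(\rho^2),\qquad K(i,j)=\pi_j\big(1+\rho^2z_iz_j/2+O(\rho^3)\big).$$

The mean of $z$ under the law proportional to $p^{1+\beta}$ is

$$\zeta(\beta)=\frac{2^{1+\beta}-2}{3^{1+\beta}+2^{1+\beta}+1}.$$

By (13), $g'(\beta)/T=\rho^2\zeta(\beta)\zeta'(\beta)/2+O(\beta\rho^3)$ on bounded intervals. The function $\zeta$ is positive on $(0,\infty)$ and tends to zero, so we can fix $\theta$ with $\zeta(\theta)\zeta'(\theta)<0$. For small $\rho$ we then have $g'(\theta)<0$, while $c'(\beta)=\beta\psi''(\beta)-g'(\beta)>0$ on $(0,\theta]$. Thus $c^+=c$ on $[0,\theta]$.

For $\beta<\theta$ define $R(l)=\sup_\lambda[\lambda l-\mu_\beta(\Lambda_\lambda)]$. At $l=\ell(\beta)$ this function has value $c(\beta)$ and derivative $\beta$. Since $\beta(\ell(\theta)-\ell(\beta))\le\varphi(\theta)-\varphi(\beta)$, Taylor's formula gives

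$$R(\ell(\theta))\le c(\theta)+g(\theta)-g(\beta)+O((\theta-\beta)^2T).$$

Fix $\beta$ close enough to $\theta$ that the right side is at most $c(\theta)-2\delta T$ for some $\delta>0$.

Fix a small $\xi>0$. One period consists of $T$ iterations at temperature one, followed by $2\lceil e^{c(\beta)+\xi T}\rceil$ iterations at temperature zero. By Proposition 3.1 and Theorem 5.1, whatever the past, the level $\ell(\beta)$ is reached in the first half of the cold phase with probability $1-o(1)$. By Lemma 3.2, with probability $1-o(1)$ the state $\boldsymbol r$ then reached has the mode frequencies of $\mu_\beta$, up to $o(1)$.

Chernoff's bound shows that the acceptance probability at such an $\boldsymbol r$ is at most $e^{-a_\beta(\boldsymbol r)}=e^{-c(\beta)+o(T)}$. So $\boldsymbol r$ is kept for $e^{c(\beta)-\xi T}$ iterations with probability $1-o(1)$. Under $K(\boldsymbol r,\cdot)$, the value of $h$ is a sum of independent variables of three types. The Gärtner–Ellis theorem [14] gives $K(\boldsymbol r,\{h\ge\ell(\theta)\})=e^{-R(\ell(\theta))+o(T)}$.

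Each period therefore succeeds with conditional probability at least $e^{c(\beta)-\xi T-R(\ell(\theta))-o(T)}$. The expected running time is at most $e^{R(\ell(\theta))+2\xi T+o(T)}$. Take $\xi<\delta/2$ and apply Markov's inequality. ∎

## VII. Conclusion

Under our assumptions and from a warm start, Algorithm III needs exponentially many iterations to improve on a posterior draw by a fixed amount per observation. For fast cooling and targets at least $\varepsilon T$ below the maximum, the exponent is $c^+$. When $\varphi-c$ is nondecreasing, no ascent rule improves it.

Without monotonicity, we locate the best exponent only in the interval $[c^-,c^+]$. We have not treated singular process noise, which occurs in the companion-form examples of [1], or Algorithm II of [1], which tempers the sweep itself.

## Appendix I. Regularity

### A. Proof of Lemma 3.1

Regularity is preserved by bounded linear combinations, by fixing coordinates, and by the operation $V\mapsto\ln\sum e^V$ with the sum taken over some coordinates. So it suffices to treat $Q$.

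Let $e_t(i)$ be $-\ln f(x_t,y_t|x_{t-1},r_t=i)$ plus one common constant that makes it nonnegative. Let $p(\boldsymbol r)$ be the prior, and define

$$\chi_t(i)=\frac{e^{-e_t(i)}}{\sum_je^{-e_t(j)}},\qquad Z(\boldsymbol x)=\sum_{\boldsymbol r''}p(\boldsymbol r'')\prod_t\chi_t(r''_t).$$

Put $U_0=\frac12(x_0-\hat x_0)'P_0^{-1}(x_0-\hat x_0)$ and $U_t=e_t(r_t)-\ln\chi_t(r'_t)$. Then

$$Q(\boldsymbol r,\boldsymbol r')\propto p(\boldsymbol r)p(\boldsymbol r')\int \frac{e^{-\sum_{t=0}^TU_t}}{Z(\boldsymbol x)}\,d\boldsymbol x.\tag{14}$$

With $x_{-1}=0$,

$$0\le U_t\le\kappa(d_t+|x_{t-1}|^2+|x_t|^2).\tag{15}$$

Because the initial and transition probabilities are positive, changing one probability vector $\chi_t$ changes $\ln Z$ by $O(1)$. For the same reason, $\ln Z$ is within $O(1)$ of a function of $x_{\le t}$ plus a function of $x_{\ge t}$.

With all matrices evaluated at $r_t$, we have

$$x_t=(\mathrm{Id}-HC)Ax_{t-1}+(\mathrm{Id}-HC)(x_t-Ax_{t-1})+HCx_t .$$

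The squared norms of the last two terms are $O(U_t+d_t)$. Assumption 2.1 therefore gives, on every interval $J=[a,b]$,

$$\sum_{j\in J}|x_j|^2\le\kappa\Big(|x_{a-1}|^2+\sum_{j\in J}(U_j+d_j)\Big).\tag{16}$$

We next prove a tightness estimate, in the spirit of Ruelle [15]. Give $\boldsymbol x$ the law proportional to the integrand in (14). Fix $t$ and constants $\lambda'\ge\lambda\ge1$. If $|x_t|^2>\lambda'\omega_t$, let $J$ be the maximal interval containing $t$ on which $|x_j|^2>\lambda\omega_t$.

For a given $J$, condition on the states outside it. Its neighbors have squared norm at most $\lambda\omega_t$. Bound the conditional normalizing integral from below by restricting each $x_j$, $j\in J$, to the unit ball and using (15). Bound the integral over the event from above by (16), keeping half of the quadratic term for Gaussian integration. The factor $Z$ varies by at most $e^{O(|J|)}$. The probability of the event with this $J$ is thus at most

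$$\exp\Big\{\kappa(|J|+\lambda)\omega_t-\kappa^{-1}\big(\lambda(|J|-1)+\lambda'\big)\omega_t\Big\},$$

where $\kappa$ does not depend on $\lambda,\lambda'$. Taking $\lambda$ and then $\lambda'$ large makes this at most $e^{-|J|-3}$. At most $k$ intervals of length $k$ contain $t$. Hence $\Pr\{|x_t|^2>\lambda'\omega_t\}\le1/4$, for all $\boldsymbol r,\boldsymbol r',t$.

Consequently, restricting (14) to the region where $|x_j|^2\le2\lambda'\omega_t$ for $|j-t|\le1$ changes it by a factor of at most four. On this region $U_t$ and $U_{t+1}$ are $O(\omega_t)$ for all modes. This proves the first regularity property.

On the same region, replacing $x_t$ by zero changes the integrand by a factor $e^{O(\omega_t)}$. After this replacement, (14) factors, up to $e^{O(\omega_t)}$, into a term depending on the modes up to $t$ and a term depending on the later modes. This proves the second property. ∎

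### B. Block Decompositions

Divide the sites into consecutive blocks $J$ of length $n$, the last possibly shorter. Let $b_J$ be the sum of the weights of the last site of $J$ and of the site preceding $J$. Call $J$ *light* if these weights and all weights in $J$ are at most $W$, and *heavy* otherwise. Only $O(T/W^2)$ weights exceed $W$, so Cauchy–Schwarz gives

$$\sum_Jb_J=O(T/\sqrt n),\qquad\sum_{J\text{ heavy}}\ \sum_{t\in J}\omega_t=O(T\sqrt n/W).\tag{17}$$

Fix a reference sequence $z^\circ$. For regular $V$, put $V_J(z_J)=V(z_J,z^\circ_{J^c})-V(z^\circ)$. Apply the splitting property at both ends of $J$. Whatever the other coordinates, replacing $z_J$ by $z'_J$ changes $V$ by $V_J(z'_J)-V_J(z_J)+O(b_J)$. Hence

$$V=V(z^\circ)+\sum_JV_J+O\Big(\sum_Jb_J\Big).\tag{18}$$

For a regular law $P$, summing out either side of a cut gives $P=e^{O(\omega_t)}P_{\le t}P_{>t}$, where subscripts denote marginals. Marginals are regular with the same constants, so

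$$P=e^{O(b_J)}P_{<J}P_JP_{>J},\qquad P=e^{O(\sum b_J)}\prod_JP_J,\qquad P_J\ge e^{-O(\sum_{t\in J}\omega_t)}.\tag{19}$$

## Appendix II. Proofs of Theorems and Lemmas

### A. Proof of Lemma 3.2

Freeze in $V$ all sites with $\omega_t>W$, and sum them out of $P$ and $\nu$. This changes $V$ by $O(T/W)$, preserves regularity, and does not increase relative entropy. Since $W$ is arbitrary, we may assume that the weights are bounded.

We first use a standard doubling argument. Let $s_k$ be the largest standard deviation of $V_J$ under $P$ over intervals of length $2^k$. If $J',J''$ are the halves of $J$, then $V_J=V_{J'}+V_{J''}+O(1)$. Also $P_J\ge\delta P_{J'}P_{J''}$ for a constant $\delta\in(0,1)$. So $P_J$ is a mixture of this product, with weight $\delta$, and another law with the same marginals. The covariance of $V_{J'}$ and $V_{J''}$ is therefore at most $(1-\delta)s_{k-1}^2$. It follows that

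$$s_k\le\sqrt{4-2\delta}\,s_{k-1}+O(1),$$

and $s_k=o(2^k)$.

Use blocks of length $n=2^k$ and fix $\xi>0$. By Chebyshev's inequality, each event $E_J=\{|V_J-P(V_J)|>\xi n\}$ on a full block has $P$-probability at most some $\delta_n\to0$. By (19),

$$\sum_J\mathrm{KL}(\nu_J\|P_J)\le\mathrm{KL}\Big(\nu\,\Big\|\prod_JP_J\Big)\le o(T)+O(T/n).$$

The entropy inequality gives $\nu(E_J)\le[\mathrm{KL}(\nu_J\|P_J)+\ln2]/\ln(1/\delta_n)$. With $\bar V=V(z^\circ)+\sum_JP(V_J)$, (18) now yields

$$\limsup_{T\to\infty}\frac{\nu(|V-\bar V|)}T\le O(1/n)+\xi+\frac{O(1)}{\ln(1/\delta_n)}.$$

The same bound holds for $\nu=P$, and so it also bounds $|P(V)-\bar V|/T$. Let $n\to\infty$ and then $\xi\to0$. ∎

### B. Proof of Lemma 3.3

The integrand of (3) is a law $\hat Q$ for $(\boldsymbol r,\boldsymbol x,\boldsymbol r')$. Extend $\gamma$ to $\hat\gamma$ using the $\hat Q$-conditional law of $\boldsymbol x$ given $(\boldsymbol r,\boldsymbol r')$. Let $\Delta_0$ be the relative entropy between the $\boldsymbol x$-marginals of $\hat\gamma$ and $\hat Q$. Let $\Delta_1,\Delta_2$ be the mean conditional relative entropies of $\boldsymbol r$ and of $\boldsymbol r'$ given $\boldsymbol x$. The two sequences are conditionally independent under $\hat Q$, so

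$$\mathrm{KL}(\gamma\|Q)=\mathrm{KL}(\hat\gamma\|\hat Q)\ge\Delta_0+\Delta_1+\Delta_2.$$

Draw $\boldsymbol x$ from $\hat\gamma$, and then two conditionally independent copies of $\boldsymbol r$. Both copies have law $\nu$, and the triple has relative entropy $\Delta_0+2\Delta_1$ with respect to $\hat Q$. Hence $2\Phi(\nu)\le\Delta_0+2\Delta_1$. Likewise $2\Phi(\nu')\le\Delta_0+2\Delta_2$. Therefore

$$\Phi(\nu)+\Phi(\nu')\le\mathrm{KL}(\gamma\|Q)=\mathrm{KL}(\nu\|\pi)+\mathrm{KL}(\gamma\|\nu\otimes K).$$

Substituting $\mathrm{KL}(\nu\|\pi)=2\Phi(\nu)-I(\nu)$ gives (9). Taking $\gamma=\nu\otimes K$ gives $\Phi(\nu)\le\mathrm{KL}(\nu\|\pi)$, which is $O(T)$ by Lemma 3.1. ∎

### C. Proof of Lemma 3.4

By (7), (8), and Lemmas 3.1 and 3.2, it suffices to show that $I_\theta(\nu)=o(T)$ implies $\mathrm{KL}(\nu\|\mu_\theta)=o(T)$. This is a finite, inhomogeneous counterpart of entropy arguments for stationary Gibbs measures [16].

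Write $P=Q_\theta$ and $\mu=\mu_\theta$. Let $(\boldsymbol r,\boldsymbol r')$ have a law $\gamma$ attaining $I_\theta(\nu)$. Both marginals of $\gamma$ are $\nu$, and both marginals of $P$ are $\mu$. So the mean conditional relative entropy of $\gamma$ with respect to $P$ equals $I_\theta(\nu)$ whether we condition on $\boldsymbol r$ or on $\boldsymbol r'$.

For a block $J$, let $\mathcal F_J=(r_{<J},r'_{<J})$. Let $\epsilon_J$ be the conditional mean, given $\mathcal F_J$, of

$$\mathrm{KL}\big(\gamma(r'_J\in\cdot\,|\boldsymbol r,r'_{<J})\,\big\|\,P(r'_J\in\cdot\,|\boldsymbol r,r'_{<J})\big)$$

plus the same expression with the two sequences exchanged. The chain rule gives $\sum_J\mathbb E\epsilon_J=2I_\theta(\nu)=o(T)$.

Given $\mathcal F_J$, let $\tilde\gamma$ be the law of $(r_J,r'_J)$, with marginals $\tilde\gamma_1,\tilde\gamma_2$. By Pinsker's and Jensen's inequalities, $\tilde\gamma(z,z')$ is within $\ell^1$-distance $\sqrt{2\epsilon_J}$ of each of

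$$\tilde\gamma_1(z)k_1(z,z')\qquad\text{and}\qquad\tilde\gamma_2(z')k_2(z,z').$$

Here $k_1,k_2$ are averages of the conditional probabilities under $P$ that appear above. By (19),

$$k_1=e^{O(b_J)}\frac{P_J(z,z')}{\mu_J(z)},\qquad k_2=e^{O(b_J)}\frac{P_J(z,z')}{\mu_J(z')}.$$

On null conditioning events, define $k_1,k_2$ by these ratios.

On a light block, $k_1,k_2\ge p_0$ for a constant $p_0=p_0(n,W)>0$. Suppose also that $\sqrt{2\epsilon_J}\le p_0^2/4$. Summing over one argument shows that both marginals of $\tilde\gamma$ are everywhere at least $p_0/2$. Both approximations are then at least $p_0^2/2$, so $\tilde\gamma$ lies between one half and three halves of each. Therefore, for all $z,z'$,

$$\frac{\tilde\gamma_1(z)}{\mu_J(z)}\le3e^{O(b_J)}\frac{\tilde\gamma_2(z')}{\mu_J(z')}.$$

Choose $z'$ for which the last ratio is at most one. This gives $\mathrm{KL}(\tilde\gamma_1\|\mu_J)=O(b_J)$.

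In all other cases, (19) bounds this relative entropy by $O(\sum_{t\in J}\omega_t)$. For fixed $n,W$, the expected number of light blocks with $\sqrt{2\epsilon_J}>p_0^2/4$ is $o(T)$. The chain rule, convexity, (17), and (19) now give

$$\mathrm{KL}(\nu\|\mu)\le O(T/\sqrt n)+\sum_J\mathbb E\,\mathrm{KL}(\tilde\gamma_1\|\mu_J)\le O(T/\sqrt n)+O(T\sqrt n/W)+o(T).$$

Divide by $T$, and let $T$, then $W$, then $n$ tend to infinity. ∎

### D. Proof of Theorem 3.1

We record two facts that are also used later.

- For a warm start, the positive part of the initial log-density with respect to $\pi$ has mean $o(T)$. After discarding an event of probability $o(1)$, that density is at most $e^{o(T)}$. The start then remains warm after conditioning on any event of probability $e^{-o(T)}$.
- Suppose cells cover probability $1-o(1)$, and the conditional laws on them have relative entropy uniformly $o(T)$ with respect to a regular law. Then so does the unconditional law, by convexity and the bound $O(T)$ on the remaining part.

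Let $m=\lceil\sqrt T\rceil$. Let $n$ be the smaller of $m$ and the number of ancestors of the output. Denote the last part of its ancestral line by $Z_0,\dots,Z_n$, where $Z_n$ is the output. Condition on a value of $n$ having probability at least $1/T$. The other values have total probability $o(1)$.

Let $\nu_j$ and $\gamma_j$ be the conditional laws of $Z_j$ and $(Z_j,Z_{j+1})$. If $\bar\nu$ is the average unconditional law of the $N$ parents, a union bound gives $\gamma_j\le TN\,\bar\nu\otimes K$. Hence

$$\mathrm{KL}(\gamma_j\|\nu_j\otimes K)\le\mathrm{KL}(\gamma_j\|\bar\nu\otimes K)\le\ln(TN)=o(T).$$

Fix $\xi>0$. By Lemma 3.4 there is $\delta\in(0,\xi)$ such that, for large $T$, $\Phi(\nu)\ge\xi T$ implies $I(\nu)\ge\delta T$. By (9),

$$\Phi(\nu_{j+1})\le\max\{\Phi(\nu_j)-\delta T/2,\ 2\xi T\}.$$

Either $n=m\to\infty$ and $\Phi(\nu_0)=O(T)$, or $Z_0=\boldsymbol r^{(0)}$ and $\Phi(\nu_0)=o(T)$. In both cases $\mathrm{KL}(\nu_n\|\pi)\le2\Phi(\nu_n)\le4\xi T$ for large $T$. This proves the entropy assertion. The remaining assertions follow from Lemma 3.2, since $h$ and Hamming distance are regular. ∎

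### E. Proof of Proposition 3.1

1) By (9), $\sum_{j<k_T}I(\nu K^j)\le\Phi(\nu)=O(T)$. Some term is $o(T)$, and the corresponding law is warm by Lemma 3.4. Further sweeps do not increase relative entropy with respect to $\pi$.

2) Replacing a minimizer of $h_J$ by a maximizer increases $h$ by at least $\Delta_J=\max h_J-\min h_J-\kappa b_J$, whatever the other blocks are. By (17) and (18), we can fix $n$ and then $W$ so that $\sum_{J\text{ light}}(\Delta_J)_+\ge\varepsilon T/2$. Successive replacements show that, for every $\boldsymbol r$,

$$h^*\ge h(\boldsymbol r)+\sum_{J\text{ light}}(\Delta_J)_+\,\mathbf 1\{r_J\text{ minimizes }h_J\}.$$

Average under $\pi$. By (19), each indicator has mean at least $e^{-O(nW)}$.

3) Maximize each $h_J$ by enumeration and concatenate the maximizers. This takes $O(s^nT)$ evaluations and, by (18), loses $O(T/\sqrt n)$. Fix $n$ large. ∎

### F. Proof of Lemma 4.1

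The function $\beta\mapsto\Lambda_\beta(\boldsymbol r)$ is convex and vanishes at zero. Since $K\ge e^{-O(T)}$, its derivative satisfies

$$K_\beta h(\boldsymbol r)\ge\Lambda_\beta(\boldsymbol r)/\beta\ge h^*-\kappa T/\beta .$$

Take $\Theta\ge2\kappa/\varepsilon$ and fix $0<\xi<\varepsilon/4$. Let $\beta\in[0,\Theta]$ be the least value with $K_\beta h(\boldsymbol r)\ge h(\boldsymbol r)+2\xi T$. By Lemma 3.2, for large $T$, the law $K_\beta(\boldsymbol r,\cdot)$ puts mass at least $1/2$ on sequences whose value of $h$ is within $\xi T$ of its mean. These sequences satisfy $h\ge h(\boldsymbol r)+1$.

If $\beta=0$, the claim follows. Otherwise the mean equals $h(\boldsymbol r)+2\xi T$, and undoing the tilt gives these sequences $K$-probability at least $\frac12e^{-a_\beta(\boldsymbol r)-3\Theta\xi T}$. Since $|\partial_\beta a_\beta|\le L=O(T)$, we have $a_\beta\le a+O(1)$. Let $\xi$ tend to zero sufficiently slowly. ∎

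### G. Proof of Lemma 4.2

*The cells.* Discard the exceptional starts, as in Appendix II-D. Put $m=\lceil\eta_T^{-1/2}\rceil$, so that $m\to\infty$, $m\eta_T\to0$, and $m=O(T^{1/4})$. Let $n=\min\{m,\sigma\}$ and $Z_j=X_{\sigma-n+j}$ for $0\le j\le n$. Let $\beta_j$ be the least grid point attaining $a(Z_j)$.

Partition $E$ by the values of $(n,\beta_0,\dots,\beta_n)$. There are $e^{o(T)}$ cells. After discarding total probability $o(1)$, each remaining cell has probability at least $e^{-o(T)}$. Fix such a cell. Let $\nu_j$ and $\gamma_j$ be the conditional laws of $Z_j$ and $(Z_j,Z_{j+1})$, and put

$$R_j=\mathrm{KL}(\gamma_j\|\nu_j\otimes K),\qquad\alpha_j=\nu_j(a),\qquad\delta_j=I(\nu_j)-\alpha_j .$$

By (7), $\delta_j=I_{\beta_j}(\nu_j)\ge0$. For $j=n$ this is the assertion $\nu(a)\le I(\nu)$.

*The cost of a path.* Let $q(z)=K(z,\{h\ge h(z)\})$. After arriving at $z$, an ascent rule draws on average at most $1/q(z)$ candidates until its next acceptance. Given the past, the next accepted state is therefore $z'$ with probability at most $K(z,z')/q(z)$.

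Fix $i<n$. Take a union bound over the iteration at which $Z_{i+1}$ is accepted. The conditional probability that $(Z_i,\dots,Z_n)=(z_i,\dots,z_n)$ is at most

$$e^{o(T)}N\,\bar\nu(z_i)\prod_{j=i}^{n-1}K(z_j,z_{j+1})\prod_{j=i+1}^{n-1}q(z_j)^{-1},$$

where $\bar\nu$ is the average law of $\boldsymbol r^{(0)},\dots,\boldsymbol r^{(N-1)}$.

Take logarithms and conditional expectations. Writing $\mathsf H$ for entropy, we have $\mathbb E\ln\bar\nu(Z_i)\le-\mathsf H(Z_i)$ and

$$\mathsf H(Z_i,\dots,Z_n)\le\mathsf H(Z_i)+\sum_{j=i}^{n-1}\mathsf H(Z_{j+1}|Z_j).$$

Lemma 4.1 gives $-\ln q(Z_j)\le a(Z_j)+\eta_TT$ for $j<n$, and $m\eta_TT=o(T)$. It follows that

$$\alpha_i+\sum_{j=i}^{n-1}(R_j-\alpha_j)\le\ln N+o(T).$$

By (9), $R_j-\alpha_j\ge\Phi(\nu_{j+1})-\Phi(\nu_j)+\delta_j$. Hence

$$\alpha_i+\Phi(\nu_n)-\Phi(\nu_i)+\sum_{j=i}^{n-1}\delta_j\le\ln N+o(T).\tag{20}$$

Alternatively, take the union bound over the position of $Z_i$ among $X_0,\dots,X_{M-1}$, and let $\bar\nu$ be the average of their laws. This replaces $N$ by $M$ and adds the factor $q(z_i)^{-1}$. The same calculation gives

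$$\Phi(\nu_n)-\Phi(\nu_i)\le\ln M+o(T).\tag{21}$$

*The choice of $\beta$.* If $n<m$, then $Z_0=X_0$ is warm. Take $\beta=0$. We have $\Phi(\nu_0)=o(T)$, $\nu_0(h)=\ell(0)+o(T)$, and $c(0)=\varphi(0)=0$. So (10)–(12) follow from (20) and (21) with $i=0$, or directly if $n=0$.

If $n=m$, then (20) with $i=0$ gives $\sum_{j<m}\delta_j=O(T)$. Some $i<n$ therefore has $\delta_i=o(T)$. By Lemma 3.4, $\Phi_{\beta_i}(\nu_i)=o(T)$. If $\beta_i>\theta$, then (8), convexity of $\psi$, and $\nu_i(h)<\ell(\theta)$ give

$$\Phi_\theta(\nu_i)\le\Phi_{\beta_i}(\nu_i)+(\theta-\beta_i)\big(\ell(\theta)-\nu_i(h)\big)\le\Phi_{\beta_i}(\nu_i).$$

So $\beta=\min\{\beta_i,\theta\}$ always satisfies $\Phi_\beta(\nu_i)=o(T)$. By Lemma 3.4,

$$\alpha_i=I(\nu_i)-\delta_i=c(\beta)+o(T),\qquad\Phi(\nu_i)=\varphi(\beta)+o(T),\qquad\nu_i(h)=\ell(\beta)+o(T).$$

The first two relations turn (20) and (21) into (10) and (11). The third gives (12). ∎

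### H. Proof of Theorem 4.1

Running times increase with the level. It therefore suffices to prove, for an arbitrary admissible $\theta$, the lower bound

$$b=\min_{\beta\le\theta}[c(\beta)+\varphi(\theta)-\varphi(\beta)].$$

Let $M=N=\lfloor e^{b-\xi T}\rfloor$. We may assume $N\ge1$, and $N\le e^{O(T)}$ because $b\le\varphi(\theta)$. Apply Lemma 4.2 to $E=\{N(\ell(\theta))\le N\}$, with $\sigma$ the first index at which $h(X_\sigma)\ge\ell(\theta)$. On any cell, (8) gives

$$\Phi(\nu)\ge\theta\nu(h)-\psi(\theta)\ge\varphi(\theta).\tag{22}$$

Then (10) gives $b\le b-\xi T+o(T)$. So there are no cells for large $T$, and $\Pr(E)\to0$. ∎

### I. Proof of Lemma 5.1

Put $M_0=\lceil e^{2\eta_TT}\rceil$. Because the schedule is fast, there is $k_0=e^{o(T)}$ such that $1/\tau_k-1\ge M_0T^2\ge\Theta$ for $k\ge k_0$ and large $T$.

Consider such an iteration, from a state $\boldsymbol r$ below the target. For $0\le\beta\le\Theta$, the quantity (4) is at most $e^{\beta(h(\boldsymbol r')-h(\boldsymbol r))}$. So the acceptance probability is at most $e^{-a(\boldsymbol r)}$. It is also at least $K(\boldsymbol r,\boldsymbol r)\ge e^{-O(T)}$. The probability of accepting a decrease larger than $1/M_0$ is at most $e^{-T^2}$.

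By Lemma 4.1, given the past, the next accepted move gains at least one with probability at least $e^{-\eta_TT}$. It loses more than $1/M_0$ with probability at most $e^{O(T)-T^2}$.

With probability $1-o(1)$, no such loss occurs before the target is reached or $M_0$ moves have been accepted. Moreover, a binomial variable with parameters $M_0$ and $e^{-\eta_TT}$ has mean at least $e^{\sqrt T}$, and so exceeds $L+1$ with probability $1-o(1)$. A net gain above $L$ is impossible. The target is therefore reached within $M_0$ acceptances with probability $1-o(1)$. ∎

### J. Proof of Theorem 5.1

Every candidate is a MAP sequence with probability at least $e^{-O(T)}$. So there is $N_0=e^{O(T)}$ such that, from any state, the target is reached within $N_0$ iterations with probability $1-o(1)$.

*The law of the final state.* Let $\sigma$ be the first index at the target. By Lemma 5.1, $\sigma\le M\triangleq k_0+M_0=e^{o(T)}$ with probability $1-o(1)$. Apply Lemma 4.2 with $N=N_0$. On each cell, (11), (22), and monotonicity of $\varphi$ give

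$$\varphi(\theta)\le\Phi(\nu)\le\varphi(\beta)+o(T)\le\varphi(\theta)+o(T).\tag{23}$$

Hence $\Phi_\theta(\nu)\le\Phi(\nu)-\varphi(\theta)=o(T)$, and $\mathrm{KL}(\nu\|\mu_\theta)=o(T)$ by (8). Averaging over the cells proves the last assertion of the theorem.

*Lower bound.* Repeat the argument with $N=\lfloor e^{c(\theta)-\xi T}\rfloor$, assumed positive, on the event that $\sigma\le M$ and $N(\ell(\theta))\le N$. Relation (23) again holds on each cell. Since $\ell(\theta)\ge\ell(\beta)$,

$$\Phi_\beta(\mu_\theta)=\varphi(\theta)-\beta\ell(\theta)+\psi(\beta)\le\varphi(\theta)-\varphi(\beta)=o(T).$$

Lemma 3.4 gives $c(\theta)=I(\mu_\theta)=c(\beta)+o(T)$. Together with (23), this contradicts (10). So the event has probability $o(1)$. Applying this conclusion at a maximizer of $c$ on $[0,\theta]$ gives the lower bound $c^+(\theta)$.

*Upper bound.* By Theorem 3.1, the law of $\boldsymbol r^{(k_0)}$ is warm. Restart the count of iterations and acceptances there. Let $\sigma$ be the first index such that

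$$h(X_\sigma)\ge\ell(\theta)\qquad\text{or}\qquad a(X_\sigma)>c^+(\theta)+\xi T .$$

Let $E$ be the event that $h(X_\sigma)<\ell(\theta)$, that the conclusions of Lemma 5.1 hold, and that the target is reached within $N_0$ iterations. Apply Lemma 4.2 with $M=M_0$ and $N=N_0$.

On $E$, the decreases of $h$ sum to at most one. So (12) gives $\nu(h)\ge\ell(\beta)-o(T)$ on each cell. By (11),

$$\Phi_\beta(\nu)=\Phi(\nu)-\varphi(\beta)-\beta\big(\nu(h)-\ell(\beta)\big)\le o(T).$$

Lemma 3.4 then gives $\nu(a)\le I(\nu)=c(\beta)+o(T)$, which contradicts the definition of $\sigma$. Thus $\Pr(E)\to0$. With probability $1-o(1)$, therefore, $\sigma\le M_0$ and $X_\sigma$ is at the target.

By Lemma 4.1, the expected total number of iterations spent at the states $X_j$ with $j<\min\{\sigma,M_0\}$ is at most $M_0e^{c^+(\theta)+\xi T+\eta_TT}$. Markov's inequality gives

$$N(\ell(\theta))\le k_0+e^{c^+(\theta)+2\xi T}$$

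with probability $1-o(1)$. Since $\xi$ is arbitrary, the proof is complete. ∎

## References

[1] A. Doucet, A. Logothetis, and V. Krishnamurthy, "Stochastic sampling algorithms for state estimation of jump Markov linear systems," *IEEE Trans. Automat. Contr.*, vol. 45, pp. 188–202, 2000.

[2] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, vol. 13, pp. 311–329, 1988.

[3] G. H. Sasaki and B. Hajek, "The time complexity of maximum matching by simulated annealing," *J. ACM*, vol. 35, pp. 387–403, 1988.

[4] Z. Chen, D. Mikulincer, D. Reichman, and A. S. Wein, "Time lower bounds for the Metropolis process and simulated annealing," arXiv:2312.13554.

[5] A. Brown and G. L. Jones, "Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances," arXiv:2212.05955.

[6] C. Witt, "Tight bounds on the optimization time of the (1+1) EA on linear functions," arXiv:1108.4386.

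[7] M. Buzdalov, B. Doerr, C. Doerr, and D. Vinokurov, "Fixed-target runtime analysis," arXiv:2004.09613.

[8] J. S. Liu, W. H. Wong, and A. Kong, "Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes," *Biometrika*, vol. 81, pp. 27–40, 1994.

[9] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré, "Interpolating between optimal transport and MMD using Sinkhorn divergences," arXiv:1810.08278.

[10] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.*, vol. 28, pp. 1–47, 1975.

[11] G. Zanella, "Informed proposals for local MCMC in discrete spaces," *J. Am. Stat. Assoc.*, vol. 115, pp. 852–865, 2020.

[12] A. Beirami *et al.*, "Theoretical guarantees on the best-of-n alignment policy," arXiv:2401.01879.

[13] P. K. Lehre, "Negative drift in populations," in *Proc. Parallel Problem Solving from Nature XI*, 2010.

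[14] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. New York: Springer, 1998.

[15] D. Ruelle, "Probability estimates for continuous spin systems," *Comm. Math. Phys.*, vol. 50, pp. 189–194, 1976.

[16] H. Künsch, "Time reversal and stationary Gibbs measures," *Stoch. Process. Appl.*, vol. 17, pp. 159–166, 1984.
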